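# Second-Order Feasibility Verification in Smooth Global Minimization: Best Possible Upper Bounds up to Rank Defect Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial branch-and-bound needs verified upper bounds that converge to the globally minimal value. We study which bounds can be obtained when the data are accessed only through interval enclosures of values, gradients, and Hessians. No valid bound lies below the upper limit of the minimal value under $C^2$-small perturbations. We give one procedure that converges to this limit whenever the data are smooth and the Jacobian of the equality constraints has rank defect at most two at the feasible points up to that objective level. Nothing is required of the gradients of the inequalities, and degenerate points need not be isolated. The certificate is an unsolvable integer linear system. Under an additional condition on second derivatives, the procedure is also optimal among those that use derivatives of higher order. The number two is sharp when there are more variables than equations. At rank defect three, no valid procedure of any fixed order converges on all polynomial problems whose minimal value is stable under $C^1$-small perturbations.

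**Keywords:** branch-and-bound • deterministic upper bounds • feasibility verification • degenerate constraints • undecidability

## 1. Introduction

This article is concerned with the best upper bounds that can be verified for the minimal value of

$$
P(B):\qquad v^*:=\min\{f(x)\mid g_i(x)\le 0,\ i\in I,\quad h(x)=0,\quad x\in B\}.
$$

Here $B\subset\mathbb R^n$ is a box with rational vertices and nonempty interior, $I$ is finite, and $h=(h_1,\dots,h_q)$. We put $v^*=+\infty$ if no point is feasible. Neither convexity nor a constraint qualification is assumed. Degeneracy is measured by the *rank defect*

$$
d(x):=q-\operatorname{rank}Dh(x).
$$

A spatial branch-and-bound (SBB) algorithm stops when its lower and upper bounds are close. Convergent lower bounds are standard. An upper bound, however, requires a proof that an exactly feasible point exists.

Interval Newton methods often supply such a proof (Kearfott 1998, Domes and Neumaier 2015), but they come without a convergence guarantee. Convergent procedures are given by Kirst et al. (2015) for inequalities and by Füllner et al. (2021) for equations; see also Kirst and Füllner (2025). Füllner et al. (2024) treat both kinds of constraints by combining Miranda's theorem with approximate active index sets. They assume the linear independence constraint qualification (LICQ) at all globally minimal points, and they report failures on test problems that violate it. This raises the question of which failures are due to the method and which cannot be avoided.

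The closest answers concern enclosures of function values. Franek et al. (2016) verify every solution of a square system that survives all $C^0$-small perturbations, and show that this is impossible for systems of arbitrary size. Franek and Krčál (2015) reduce such robustness to an extension problem for maps into spheres. That problem is decidable if $n\le 2q-3$ or $q$ is even, and undecidable on general complexes of dimension $2q-2$ for odd $q\ge3$. Franek et al. (2018) compute its first obstructions and apply them to optimization.

This theory does not describe what derivative enclosures can verify. A zero may survive all $C^2$-small perturbations even though a $C^1$-small perturbation removes it (Example 1). No test that certifies $C^0$-robust zeros can detect it. This includes the tests of Miranda and Krawczyk, the degree test, and all obstruction tests just mentioned. The removal of *isolated* zeros is studied by Simon and Titus (1975) and Coffman and Lebl (2019). For optimization, arbitrary zero sets have to be treated.

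Our main idea is to add *capacities* to the first topological obstruction. A continuous perturbation can wind around the origin arbitrarily often while crossing the zero set. Where a first or second derivative is nonzero, a $C^2$-small perturbation can wind at most once. We prove that, up to rank defect two, these capacities capture everything that second-order enclosures can verify.

### 1.1. Contribution

Let $v_r$ be the upper limit of the minimal value under $C^r$-small perturbations of the data. No valid procedure that uses enclosures up to order $r$ can go below $v_r$. We prove the following.

1. One valid second-order procedure converges to $v_2$ for all smooth problems with $d(x)\le2$ at the feasible points with $f(x)\le v_2$ (Theorem 2). If $v_2=v^*<\infty$, it makes SBB terminate.
2. If none of these points is flat in the sense of Definition 3, the same bounds are best possible for every order $r\ge2$.
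3. For $n>q\ge3$ and any fixed order $r$, no valid procedure converges on all polynomial problems with $v_1=v^*$ and rank defect at most three (Theorem 3).

These results concern convergence. We do not bound the overall running time, and we report no experiments.

### 1.2. Structure

Section 2 fixes the model. Section 3 presents the verification test, and Section 4 proves its completeness. Section 5 derives the upper bounds, Section 6 treats rank defect three, and Section 7 concludes.

*Smooth* means $C^\infty$, and $\|\cdot\|_r$ is the maximum over $B$ of all partial derivatives of order at most $r$. Cohomology has integer coefficients unless stated otherwise. We fix a smooth function $\beta_*:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,1]$ and equals one on $[2,\infty)$.

## 2. Upper Bounds Obtainable from Enclosures

**Definition 1** (Valid Procedures). Let $r\ge1$. An *oracle of order $r$* receives a rational box $X\subseteq B$. For every partial derivative of the data of order at most $r$, it returns an open rational interval that contains the range on $X$. The lengths of these intervals tend to zero uniformly with the diameter of $X$.

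A *procedure of order $r$* is an algorithm that receives $B$, accesses the data only through such an oracle, and outputs a nonincreasing sequence $u_k\in\mathbb Q\cup\{+\infty\}$. It is *valid* if $u_k\ge v^*$ for all problems with $C^r$ data and all oracles.

Infeasible problems are included, as they occur among the subproblems of SBB. A strict inequality in the enclosed quantities that holds on a rational polyhedron can be confirmed in finite time by subdivision.

**Definition 2** (Stable Values). Put

$$
v_r:=\lim_{\delta\downarrow0}\ \sup\{v^*(P')\mid \text{the data of }P'\text{ are within }\delta\text{ of those of }P(B)\text{ in }\|\cdot\|_r\}.
$$

The problem is *$r$-stable* if $v_r=v^*<\infty$.

We have $v_1\ge v_2\ge\dots\ge v^*$. By the implicit function theorem, LICQ at a globally minimal point (with active box constraints included) implies 1-stability.

**Proposition 1.** *Every valid procedure of order $r$ satisfies $u_k\ge v_r$. Conversely, for each single problem and each rational $t>v_r$, some valid procedure of order $r$ outputs $t$ on that problem.*

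**Proof.** The output $u_k$ depends on finitely many open enclosures. They remain correct for all $C^r$-close data, so $u_k$ bounds the minimal values of all these problems.

For the converse, choose an open $C^r$-ball with rational radius and rational polynomial center that contains the data and on which $v^*\le t$. The procedure outputs $t$ once it has confirmed membership in this ball. □

The question is therefore whether a *single* procedure attains $v_r$ on a whole class of problems. The next lemma eliminates the inequalities and the boundary of the box from this question.

**Lemma 1.** *If $t>v_r$, there are $\delta>0$ and a compact set*

$$
K_0\subset\{x\in\operatorname{int}B\mid f(x)<t,\ g_i(x)<0,\ i\in I\}
$$

*such that every $F$ with $\|F-h\|_r\le\delta$ has a zero in $K_0$.*

**Proof.** Choose $t'\in(v_r,t)$ and $\delta>0$ such that all $2\delta$-perturbations have minimal value at most $t'$. Let $\phi$ be a homothety that shrinks $B$ toward its midpoint, so slightly that composition with $\phi$ changes the data by at most $\delta$.

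The problem with data $(f\circ\phi,\ g_i\circ\phi+\delta,\ F\circ\phi)$ then has minimal value at most $t'$. Hence $K_0=\{x\in\phi(B)\mid f\le t',\ g_i\le-\delta,\ i\in I\}$ is as required. □

**Remark 1.** Appending unused variables changes neither $v^*$, nor $v_r$, nor the rank defects. The same holds for appending variables $y\in[-1,1]$ together with equations $y=0$. Indeed, after a $C^r$-small perturbation these equations define $y$ as a $C^r$-small function of $x$. We may therefore assume $q\ge2$.

**Definition 3** (Flat Zeros). A zero $x$ of $h$ with $d(x)=2$ is *flat* if $D^2h(x)[w,w]\in\operatorname{im}Dh(x)$ for all $w\in\ker Dh(x)$.

## 3. Feasibility Verification by an Integer Linear System

Let $K\subset\operatorname{int}B$ be a finite union of rational boxes, and let $Z$ be the set of zeros of $h$ in $K$.

### 3.1. Fluxes

Fix a singular cocycle $\xi$ that generates $H^{q-1}(\mathbb R^q\setminus\{0\})$. For compact $A\subseteq K\setminus Z$, an *$A$-cocycle* is an integer $(q-1)$-cocycle on $K$ whose restriction to $A$ is the pullback $h^\#\xi$. If $Z=\emptyset$, then $h^\#\xi$ itself is one. The nonexistence of an $A$-cocycle is the primary obstruction used by Franek et al. (2018).

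A *cell* $(S,v)$ consists of a continuous map $S$ from a $(q-1)$-cube into $K$ and a nowhere zero continuous field $v$ on the cube, with values in $\mathbb R^q$. On the boundary of the cube, we require that $S$ lies in $A$ and that $h\circ S$ is nowhere a positive multiple of $v$.

By interpolating toward $-v$, we extend the boundary values of $h\circ S$ to a zero-free map $G$ on the cube that is nowhere a positive multiple of $v$. This extension is unique up to homotopy. The *flux* of an $A$-cocycle $c$ through the cell is the integer

$$
\Phi_c(S,v):=c(S)-\xi(G).
$$

The cocycle identity and the definition of the mapping degree give three properties.

- **(F1)** The flux is invariant under homotopies of cells.
- **(F2)** Suppose $c$ is given on $S$ by a zero-free extension $F$ of the boundary values. Then the flux is the signed number of points at which $F$ is a positive multiple of $v$. This applies to $F=h$ if $S$ lies in $A$.
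- **(F3)** Suppose $v$ is constant and $(S,v)$ and $(S,-v)$ are cells. Then the difference of their fluxes is, up to sign, the degree of $h\circ S$ modulo $\mathbb Rv$.

### 3.2. Slices

**Definition 4** (Slice). Let $S:[-1,1]^{q-2}\times[-1,1]\to K$ be a rational affine embedding with arguments $(y,u)$. Let $M$ be an invertible rational matrix, and write

$$
M\,h\circ S=(a,b,e)\in\mathbb R^{q-2}\times\mathbb R\times\mathbb R,\qquad v=M^{-1}(0,0,1).
$$

We call $(S,v)$ a *slice* if the following conditions hold.

- **(S1)** In the maximum norm, $\|\partial_ya-\mathrm{Id}\|<1/2$ and $|a(0,u)|<1/2$ throughout. By the contraction principle, the set $a=0$ is then a curve $y=y(u)$ with $|y(u)|<1$.
- **(S2)** The function $\tilde b(u)=b(y(u),u)$ is nonzero at $u=\pm1$, and at least one of $\tilde b'$ and $\tilde b''$ has no zero.

For $q=2$, condition (S1) is void. Both conditions are open and can be confirmed by an oracle of order two. On the boundary of a slice, $h$ avoids the line $\mathbb Rv$.

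For a finite set $\mathcal S$ of slices with boundaries in $A$, consider the system

$$
IP(A,\mathcal S):\qquad c\text{ is an }A\text{-cocycle},\qquad -1\le\Phi_c(S,v)\le1\quad\text{for all }(S,v)\in\mathcal S.
$$

**Proposition 2.** *If $IP(A,\mathcal S)$ has no solution, then $h$ has a zero in $K$. If $A$ is a rational polyhedron, solvability can be decided.*

**Proof.** Suppose that $h$ is zero-free on $K$, and take $c=h^\#\xi$. The points of a slice that are mapped into $\mathbb Rv$ correspond to the zeros of $\tilde b$. There are at most two. Each has index $0$ or $\pm1$, and two zeros have opposite indices. By (F2), $c$ solves the system.

For the second assertion, triangulate $K$ with $A$ and the slices as subcomplexes. Replace $h$ on $A$ by a rational piecewise affine map, so close that the linear homotopy avoids the origin and, on the boundary of each slice, the line $\mathbb Rv$. Neither this homotopy nor the passage to simplicial cochains affects solvability. For $\xi$ we may use the intersection number with a generic rational ray. The result is a finite linear system in integer unknowns with computable coefficients. □

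**Remark 2.** Let $q=2$ and let $K$ be simply connected. Then $c$ is the coboundary of an integer potential on the vertices, and every constraint bounds a difference of two potentials. The Bellman–Ford algorithm decides such a system in time polynomial in its size, and a certificate is a single closed curve.

### 3.3. The Verification Test

**Algorithm 1** (Feasibility Verification on $K$)

For $j=1,2,\dots$ do the following.

1. Subdivide $K$ into boxes of diameter at most $1/j$. Let $A_j$ be the union of all boxes, from this or earlier rounds, on which the oracle shows $h\ne0$.
2. For each of the first $j$ rational candidates for a slice, spend $j$ steps on confirming (S1) and (S2). Let $\mathcal S_j$ consist of the confirmed slices with boundary in $A_j$.
3. If $IP(A_j,\mathcal S_j)$ has no solution, stop and report a zero of $h$ in $K$.

Every compact subset of $K\setminus Z$ eventually lies in $A_j$, and every slice eventually belongs to $\mathcal S_j$.

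**Example 1.** Let $n\ge2$, $B=[-1,1]^n$, and $\zeta=x_1+\mathrm ix_2$. Minimize $|\zeta|^2$ subject to the two real equations $h=x_2^2\zeta^3=0$. The Jacobian vanishes on the whole feasible set, and $v^*=0$.

Consider the boundary of a small square around $\zeta=0$, and let $F$ be $C^2$-close to $h$. The real part of $F/\zeta^3$ is positive on the horizontal sides and strictly convex on the vertical sides. Hence $F$ has winding number at least $3-1-1$, and $v_2=0$.

On the other hand, $h_\delta=\beta_*(|x_2|/\delta)h$ tends to $h$ in $C^1$ as $\delta\to0$. By extending logarithms of $\zeta^3$ from the two parts of $\{|x_2|\ge\delta\}$, we obtain a smooth zero-free map $R$ that equals $\zeta^3$ there. Then $h_\delta+tR$ is zero-free for all $t>0$. Thus $v_1=+\infty$, and no valid first-order procedure gives any finite bound.

## 4. Completeness for Rank Defect at Most Two

The main result of this section states that the test misses only zeros that can be perturbed away.

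**Theorem 1** (Completeness). *Let $h$ be smooth with $d\le2$ on $Z$, and let $K_0\subset\operatorname{int}K$ be compact. If Algorithm 1 does not stop, then $h$ is a $C^2$-limit of smooth maps without zeros in $K_0$. If, in addition, no zero in $K_0$ is flat, the same holds in $C^r$ for every $r$.*

Throughout this section, $c_j$ solves $IP(A_j,\mathcal S_j)$. We fix a free ultrafilter on $\mathbb N$, and *almost all $j$* refers to it. The flux of a cell with boundary outside $Z$ is the limit of $\Phi_{c_j}$ along the ultrafilter. If this limit is finite, it is attained for almost all $j$.

No zero in $\operatorname{int}K$ has defect zero. Otherwise, a small transversal sphere around it would lie in $A_j$ for large $j$ and bound in $K$, although $c_j$ takes the value $\pm1$ on it.

### 4.1. Local Fluxes

**Lemma 2.** *Let $S$ be a smoothly immersed $(q-1)$-cube with center $x\in Z\cap\operatorname{int}K$ and tangent plane $\Lambda$ at $x$. Let $v$ be a smooth field on it with value $v_0$ at $x$. Assume one of the following.*

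(i) *$d(x)=1$, $Dh(x)$ is injective on $\Lambda$, and $v_0\notin\operatorname{im}Dh(x)$.*

(ii) *$d(x)=2$, $\Lambda\cap\ker Dh(x)=\mathbb Rw$, and the vectors $v_0$ and $D^2h(x)[w,w]$ are linearly independent modulo $\operatorname{im}Dh(x)$.*

*Then all small subcubes around $x$ are cells with the same flux. This flux lies in $\{-1,0,1\}$ and depends only on $x$, $v_0$, and the oriented plane $\Lambda$.*

**Proof.** We first show that $x$ is isolated among the points of $S$ at which $h=tv$ for some $t\in\mathbb R$. Take such a point at small parameter distance $\rho>0$. Modulo $\operatorname{im}Dh(x)$ we have $h=O(\rho^2)$. Hence $t=O(\rho^2)$, and so $h=O(\rho^2)$ in $\mathbb R^q$. This is impossible in case (i).

In case (ii), use coordinates $(y,u)$ with $\partial_u=w$ at $x$. It follows that $y=O(\rho^2)$. Therefore

$$
\tfrac12u^2D^2h(x)[w,w]\equiv tv_0+O(|u|^3)\pmod{\operatorname{im}Dh(x)},
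$$

which contradicts linear independence.

These estimates are uniform along the linear homotopy from $(S,v)$ to the affine tangent cube with the constant field $v_0$. By (F1), it suffices to consider the latter. Choose $M$ so that $\partial_ya=\mathrm{Id}$ and $\partial_yb=0$ at $x$, and $Mv_0=(0,0,1)$. In addition, let $M$ send $Dh(x)\partial_u$ in case (i), and $D^2h(x)[w,w]$ in case (ii), to the $b$-axis.

A small cube with a sufficiently short $u$-side then satisfies (S1) and (S2). A slight change makes it rational. Its flux therefore lies in $\{-1,0,1\}$. □

Let $d(x)=1$ and $v\notin\operatorname{im}Dh(x)$. By (F3), the fluxes for $v$ and $-v$ in case (i) differ by one. Hence exactly one of them is nonzero. We call $v$ *positive at $x$* if its flux is nonzero. The admissible planes $\Lambda$ form a connected set, so by (F1) this notion does not depend on $\Lambda$. Likewise, the positive vectors form one of the two open half-spaces bounded by $\operatorname{im}Dh(x)$.

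**Lemma 3.** *Let $v$ be positive at $x$. For all $(x',v')$ near $(x,v)$, we have $h(x')+tv'\ne0$ for all $t>0$. If $x'\in Z$, then $v'$ is positive at $x'$.*

**Proof.** Take a small affine cube $S$ as in case (i), and let $S'$ be its translate with center $x'$. On $S'$, the map $h$ is injective modulo $\mathbb Rv'$. By (F1), the flux of $(S',v')$ is nonzero and that of $(S',-v')$ is zero. If $x'\in Z$, shrinking $S'$ shows that $v'$ is positive at $x'$.

If $h(x')=-tv'$ with $t>0$, then $x'$ is the only point of $S'$ that is mapped into $\mathbb Rv'$. So $h$ is zero-free on $S'$, and (F2) gives flux $\pm1$ for $(S',-v')$. This is a contradiction. □

### 4.2. Reduction to Two Equations

Let $Z_2$ be the compact set of zeros of defect two in $K_0$. Near $Z_2$, let $\Pi$ be the orthogonal projection belonging to the two smallest eigenvalues of $Dh\,Dh^\top$. It is smooth, and its range is a plane bundle $N$. For a small open neighborhood $O\subset\operatorname{int}K$ of $Z_2$, the map $(\mathrm{Id}-\Pi)Dh$ is onto $N^\perp$, and

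$$
\Gamma:=\{x\in O\mid(\mathrm{Id}-\Pi)h=0\}
$$

is a smooth manifold. The restriction $\kappa:=h|_\Gamma$ is a section of $N$ with zero set $Z\cap O$.

At a zero, $\operatorname{rank}D\kappa=2-d$. If $d=2$, then $T_x\Gamma=\ker Dh$ and $D^2\kappa[w,w]=\Pi D^2h[w,w]$. The flat zeros are thus those at which $\kappa$ vanishes together with its first and second derivatives.

Choose open sets with $Z_2\subset O_1\Subset O_2\Subset O$. Let $Y\subset\Gamma$ be a compact triangulated neighborhood of $\Gamma\cap\overline{O_2}$. Let $E$ be the unit disc bundle of $N^\perp$ over $Y$, and let $J$ be a smooth right inverse of $(\mathrm{Id}-\Pi)Dh$. For small $\tau>0$, the map $\Psi(x,y)=x+\tau J(x)y$ sends $E$ into $K$ and satisfies

$$
\langle h(\Psi(x,y)),y\rangle=\tau|y|^2+O(\tau^2|y|^2)>0\qquad\text{for }y\ne0.\tag{1}
$$

Let $\gamma$ be a path in $Y$, and let $v$ be a nowhere zero section of $N$ along $\gamma$. Suppose that $\kappa$ is not a nonnegative multiple of $v$ at the end points. By (1), the thickened path $\Psi(E|_\gamma)$, with $v$ constant along the fibers, is a cell. We call its flux the flux of $(\gamma,v)$.

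**Lemma 4.** *There are nowhere zero continuous sections $\kappa_j$ of $N$ over $Y$ with the following properties.*

(a) *On each compact subset of $Y\setminus Z$, we have $\kappa_j=\kappa$ for large $j$.*

(b) *For each $(\gamma,v)$ as above and large $j$, the signed number of crossings of $\kappa_j$ through the rays $\mathbb R_{>0}v$ along $\gamma$ equals, up to sign, the flux of $c_j$ through $(\gamma,v)$.*

**Proof.** Exhaust $Y\setminus Z$ by compact subpolyhedra $Y_j$. Let $E_j$ be the union of $E|_{Y_j}$ and the unit sphere bundle. If the $Y_j$ grow slowly enough, then $\Psi(E_j)\subseteq A_j$ for large $j$.

Put $H(x,y)=\kappa(x)+y$. By (1), the linear homotopy from $h\circ\Psi$ to $H$ avoids $N$ where $y\ne0$. It is stationary where $y=0$. Adding the coboundary given by this homotopy to $\Psi^\#c_j$, we obtain a cocycle $c'$ on $E$. It equals $H^\#\xi$ on $E_j$ and has the same fluxes through the cells in (b).

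In particular, the primary obstruction of $H$ in $H^q(E,E_j)$ vanishes. Let $\mathbb Z_N$ denote the orientation coefficients of $N$, which are also those of $N^\perp$. The Thom isomorphisms are

$$
H^i(Y,Y_j;\mathbb Z_N)\cong H^{i+q-2}(E,E_j).
$$

Thom classes multiply under direct sums. Hence, for $i=2$, the primary obstruction corresponds to the Euler class of $N$ relative to $\kappa|_{Y_j}$. For a circle bundle this class is the only obstruction to extending a section (Steenrod 1951, Part III). So $\kappa|_{Y_j}$ has a nowhere zero extension $\kappa'$ to $Y$.

The difference $c'-(\kappa'+y)^\#\xi$ is a cocycle on $(E,E_j)$. It corresponds to a class $\eta\in H^1(Y,Y_j;\mathbb Z_N)$, and its value on $E|_\gamma$ is $\eta(\gamma)$, with compatible orientations. By (F2), the flux of $c'$ is therefore the crossing number of $\kappa'$ plus $\eta(\gamma)$.

Every class in $H^1(Y,Y_j;\mathbb Z_N)$ is the difference class of $\kappa'$ and another nowhere zero extension. Let $\kappa_j$ be an extension that realizes $\eta$. □

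An *angle* will be a section $\chi$ of the line bundle $\mathfrak{so}(N)$. In an isometric trivialization $N\cong\mathbb C$ it is a real function. The modulus $|\chi|$ and the rotation $\exp\chi$ do not depend on the trivialization.

The next lemma is the reason why capacities suffice: away from flat zeros, the argument of $\kappa$ stays within $\pi$ of a smooth direction field.

**Lemma 5.** *Let $x\in\operatorname{int}Y$, and let $\kappa$ vanish at $x$ to order $m\in\{0,1,2\}$. There are an open neighborhood $Q$ of $x$ in $Y$, a smooth unit section $R_Q$, and continuous angles $\chi_{Q,j}$ on $Q$ with*

$$
R_Q=\exp(\chi_{Q,j})\,\kappa_j/|\kappa_j|,
$$

*such that the following hold.*

(a) *At each point of $Q\setminus Z$, the angles $\chi_{Q,j}$ have a common value $\chi_Q$ for almost all $j$. The angle $\chi_Q$ is smooth on $Q\setminus Z$, and $|\chi_Q|\le m\pi/2$.*

(b) *The set $Z$ is nowhere dense in $Q$, and it does not meet $Q$ if $m=0$. If $m=1$, then at every zero in $Q$ the vector $R_Q$ is the positive unit normal to $\operatorname{im}D\kappa$ in $N$.*

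**Proof.** For $m=0$, take $R_Q=\kappa/|\kappa|$ and $\chi_Q=0$.

Let $m\ge1$. Trivialize $N$ isometrically, and choose coordinates $(z,u)$ centered at $x$, with $u\in\mathbb R$ and $\partial_u^m\kappa(x)\ne0$. By the Malgrange preparation theorem (Hörmander 1990, Theorem 7.5.5), we have $\kappa=Up$ near $x$. Here $U$ is smooth and nonzero, and $p$ is a monic polynomial of degree $m$ in $u$. Its coefficients are smooth complex functions of $z$, and $p(0,u)=u^m$.

Let $Q=\{|z|<\rho',\ |u|<\rho\}$, with $\rho$ small and $\rho'$ so small that all roots have modulus below $\rho/10$. For large $j$, let $\theta_j$ be the continuous argument of $\kappa_j/U$ on $\overline Q$ with $\theta_j(0,\rho)=0$. Then $\theta_j(0,-\rho)=\mu_j\pi$ with $\mu_j\equiv m\pmod 2$.

Apply Lemmas 2 and 4 to the axis $z=0$ with $v=\pm\mathrm iU$. By (1), this cell can be shrunk toward $x$. The crossing numbers are $(\mu_j\pm1)/2$ if $m=1$, and $\mu_j/2$ if $m=2$. Hence $\mu_j$ equals a fixed integer $\mu$ with $|\mu|\le m$ for almost all $j$.

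The same argument applies to a short $u$-segment through any simple real root of $p(z,\cdot)$. It shows that the limit $\theta$ of the $\theta_j$ jumps there by exactly $\pi$ or $-\pi$.

Now fix $z$, and suppose that all real roots are simple. Then

$$
\theta(z,u)=\sum_\alpha\arg(u-\alpha),
$$

where $\alpha$ runs through the roots. Each summand takes all its values in $[0,\pi]$ or all in $[-\pi,0]$. For a nonreal root the interval is determined by its half-plane, and for a real root by the jump. The faces $u=\pm\rho$ are connected and zero-free, so $\theta(z,-\rho)$ is close to $\mu\pi$. Consequently, exactly $(m+\mu)/2$ summands take values in $[0,\pi]$, and

$$
|\theta-\mu\pi/2|\le m\pi/2.
$$

If there is a double real root, then $\theta=0$ to its right and $\theta=\mu\pi$ to its left, and the inequality holds as well.

In both cases, $\theta_j=\theta$ for almost all $j$ at each point outside $Z$. By Lemma 4(a), this holds locally uniformly, so $\theta$ is smooth there. Put $R_Q=e^{\mathrm i\mu\pi/2}U/|U|$ and $\chi_{Q,j}=\mu\pi/2-\theta_j$.

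If $m=1$, then $\operatorname{im}D\kappa=\mathbb RU$ at each zero. The jump of $\theta$ crosses $\mu\pi/2$ once, so $R_Q$ is positive. □

### 4.3. Removing the Zeros

**Proof of Theorem 1.** If $Z_2=\emptyset$, take $O_1=O_2=\emptyset$ and $e=0$, and go to Step 4.

*Step 1: Flat zeros.* Let $Z_f$ be the compact set of flat zeros in $K_0$. For small $\delta>0$, choose a smooth function $\lambda:\Gamma\to[0,1]$ with the following properties. It vanishes on an open neighborhood $V\subset O_1$ of $Z_f$ in $\Gamma$, equals one at distance greater than $\delta$ from $Z_f$, and satisfies $|D^i\lambda|=O(\delta^{-i})$.

Within distance $\delta$ of $Z_f$, we have $|D^i\kappa|=O(\delta^{3-i})$ for $i\le2$. Hence $(\lambda-1)\kappa$ has $C^2$-norm $O(\delta)$. Using a fixed retraction onto $\Gamma$, a fixed cutoff, and $\Pi$, we extend it to a section $e$ of $N$ with support in $O_1$ and $\|e\|_2=O(\delta)$. If $Z_f=\emptyset$, we take $\lambda=1$ and $e=0$.

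*Step 2: Averaging the angles.* Cover the compact set $C=(\Gamma\cap K_0\cap\overline{O_2})\setminus V$ by finitely many neighborhoods $Q$ from Lemma 5. Those with $m=2$ have centers in $Z_2$, and we choose them inside $O_1$. Take smooth functions $\rho_Q\ge0$ with compact support in $Q$ whose sum is one on an open neighborhood $W$ of $C$. Then

$$
R^{(j)}:=\exp\Big(\sum_Q\rho_Q\chi_{Q,j}\Big)\frac{\kappa_j}{|\kappa_j|}
$$

is a continuous unit section on all of $Y$. On the part of $W$ where $\rho_{Q_0}>0$, it equals

$$
\exp\Big(\sum_Q\rho_Q(\chi_{Q,j}-\chi_{Q_0,j})\Big)R_{Q_0}.\tag{2}
$$

Each difference in (2) is a continuous angle between two smooth sections. It is therefore smooth, and on each component of $Q\cap Q_0$ it is determined by its value at one point outside $Z$. Only finitely many components meet the supports of both $\rho_Q$ and $\rho_{Q_0}$.

We can thus fix one $j$ for which all these differences agree with $\chi_Q-\chi_{Q_0}$ outside $Z$. The section $R=R^{(j)}$ is smooth on $W$. On $W\setminus Z$, it satisfies

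$$
R=\exp(\chi)\frac{\kappa}{|\kappa|},\qquad\chi=\sum_Q\rho_Q\chi_Q,\qquad|\chi|\le\pi.
$$

At a zero $x\in C\setminus O_1$, only neighborhoods with $m=1$ contribute. Their sections $R_Q(x)$ coincide by Lemma 5(b). The differences in (2) are thus multiples of $2\pi$ at $x$. By continuity they have modulus at most $\pi$, so they vanish. Hence $R(x)$ is positive.

*Step 3: Excluding the angles $\pm\pi$.* Choose a smooth function $\psi:\Gamma\to[0,1]$ that is positive exactly on $W\setminus Z$ and for which $\psi\chi$ extends smoothly by zero. A series of bump functions with rapidly decreasing coefficients will do. Replace $R$ by $\exp(-\psi\chi)R$.

This leaves $R$ unchanged on $Z$. On $W\setminus Z$, the angle from $\kappa$ to $R$ becomes $(1-\psi)\chi$, which has modulus less than $\pi$. Finally, smooth $R$ on $Y$, keeping it nowhere zero and unchanged near $C$. Since $\lambda=0$ on $V$, we obtain

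$$
\lambda\kappa+tR\ne0\quad\text{on }\Gamma\cap K_0\cap\overline{O_2}\quad\text{for all }t>0.\tag{3}
$$

*Step 4: The perturbation.* Extend $R$ to a smooth section of $N$ near $\overline{O_2}$. By Lemma 3 and a partition of unity, there is a smooth field $R'$ on $B$ that is positive at all zeros in $K_0\setminus O_1$. Let $\beta$ be a cutoff with support in $O_2$ that equals one on $O_1$. Put

$$
\hat R=\beta R+(1-\beta)R',\qquad F=h+e+t\hat R.
$$

On $O_1$, the difference $F-h$ lies in $N$. Any zero of $F$ there lies on $\Gamma$, so by (3) there is none in $K_0\cap O_1$.

On $K_0\setminus O_1$ we have $e=0$. The field $\hat R$ is positive at every zero of $h$ in this set, because half-spaces are convex. By Lemma 3, $F$ is zero-free on a neighborhood of these zeros that does not depend on $t$. On the rest of $K_0\setminus O_1$, the norm of $h$ is bounded away from zero.

Hence $F$ is zero-free on $K_0$ for small $t>0$. Choosing first $\delta$ and then $t$ small proves the first assertion. If $e=0$, then $F\to h$ in every $C^r$ as $t\to0$. □

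## 5. Upper Bounds and Termination of SBB Algorithms

We now apply the test on sets on which all inequalities hold strictly. No inequality is converted into an equation, so the number of active inequalities plays no role.

**Algorithm 2** (Second-Order Upper Bounding Procedure)

Enumerate all pairs $(K,t)$, where $K\subset\operatorname{int}B$ is a finite union of rational boxes and $t\in\mathbb Q$. The *task* of such a pair is to confirm $f<t$ and $g_i<0$, $i\in I$, on $K$, and then to run Algorithm 1 on $K$. For $k=1,2,\dots$ do the following.

1. Carry out $k$ steps of each of the first $k$ tasks.
2. Output the smallest $t$ among the completed tasks as $u_k$. If there is none, output $+\infty$.

**Theorem 2** (Best Possible Upper Bounds). *Algorithm 2 is a valid procedure of order two. Let the data be smooth, let $r\ge2$, and assume $d(x)\le2$ at all feasible points with $f(x)\le v_r$. If $r>2$, assume also that none of these points is flat. Then $\lim_k u_k=v_r$.*

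**Proof.** Validity follows from Proposition 2. By Proposition 1, $u_k\ge v_2\ge v_r$, so we may assume $v_r<\infty$.

The feasible points with $d\ge3$ form a compact set, and so does their union with the flat feasible points. The assumptions therefore remain true with $v_r$ replaced by any rational $t>v_r$ that is close enough to $v_r$.

Take $K_0$ from Lemma 1. Choose $K$ with $K_0\subset\operatorname{int}K$ such that $f<t$ and $g_i<0$ on $K$. All zeros of $h$ in $K$ are feasible and satisfy $f<t$, so Theorem 1 applies. If Algorithm 1 did not stop on $K$, that theorem would contradict Lemma 1. Hence $u_k\le t$ for large $k$. □

**Corollary 1** (Finite Termination). *Let $P(B)$ be smooth and 2-stable, with $d\le2$ at all globally minimal points. Consider an SBB algorithm whose lower bounds converge to $v^*$ and which performs one round of Algorithm 2 per iteration. It terminates with a valid enclosure of $v^*$ for every tolerance $\varepsilon>0$.*

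**Proof.** Since $v_2=v^*$, the feasible points with $f\le v_2$ are the globally minimal points. Theorem 2 gives $u_k\to v^*$. □

By Proposition 1, no valid second-order procedure can achieve this for a problem that is not 2-stable.

## 6. Impossibility for Rank Defect Three

With three degenerate equations, the Hopf invariant appears as a second obstruction, and it is quadratic in the fluxes. The idea of encoding Diophantine equations in such obstructions is due to Čadek et al. (2014), who work with abstract complexes. We realize it by polynomials on a box in $\mathbb R^4$, using a nonzero first derivative to keep the individual equations apart.

Consider a system with integer coefficients of the form

$$
p_l(a):=\alpha_{l0}+\sum_{i=1}^m(\alpha_{li}a_i+\gamma_{li}a_i^2)=0,\qquad l=1,\dots,L.\tag{4}
$$

Every Diophantine equation reduces to this form by means of auxiliary variables and the identity $2ab=(a+b)^2-a^2-b^2$. By the negative solution of Hilbert's tenth problem (Matiyasevich 1993), the systems (4) without an integer solution are not recursively enumerable.

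**Proposition 3.** *From (4) and $r\ge1$, one can compute a box $B\subset\mathbb R^4$ and a rational polynomial map $h:B\to\mathbb R^3$ with the following properties.*

(a) *If (4) has no integer solution, every map sufficiently $C^1$-close to $h$ has a zero.*

(b) *Otherwise, $h$ is a $C^r$-limit of smooth zero-free maps.*

### 6.1. Construction

Use coordinates $(z,w)\in\mathbb C^2$. Let $B=B'\times W$ with $B'=[0,L+1]+\mathrm i[-1,1]$ and $W=[-2,2]+\mathrm i[-2,2]$. Choose distinct rational points $w_0,\dots,w_m$ on the unit circle. Put $s=r+1$, and let the integer $\nu$ exceed the moduli of all coefficients in (4). Define

$$
\Delta(z)=\prod_l|z-l|^2,\qquad E_i(w)=\prod_{j\ne i}|w-w_j|^{2s},\qquad U_i(z)=\prod_l(z-l)^{\nu+\alpha_{li}}(\bar z-l)^{\nu-\alpha_{li}}.
$$

For $i\ge1$, define $V_i$ like $U_i$, with $\gamma_{li}$ in place of $\alpha_{li}$. Both have modulus $\Delta^\nu$, and their winding numbers around $z=l$ are $2\alpha_{li}$ and $2\gamma_{li}$, respectively.

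Compute a rational $\rho_0\in(0,1)$ such that

$$
\sum_{i\ge1}E_i|w-w_i|<E_0|w-w_0|\qquad\text{for }0<|w-w_0|\le\rho_0.\tag{5}
$$

This is possible because the left side is $O(|w-w_0|^{2s})$. Choose a rational $\tau>0$ with $\tau\Delta<\rho_0^2$ on $B'$. Define $H=(H_1,H_2):B\to\mathbb R\times\mathbb C$ by

$$
\begin{aligned}
H_1&=E_0\cdot\big(|w-w_0|^2-\tau\Delta\big),\\
H_2&=E_0\,\Delta^\nu U_0\cdot(w-w_0)+\sum_{i\ge1}E_i\,U_i\operatorname{Re}\big(V_i\cdot(w-w_i)\big).
\end{aligned}
$$

By (5), the zeros of $H$ are the planes $w=w_i$ for $i\ge1$ and the points $(l,w_0)$. Finally, put

$$
h=\Theta^sH,\qquad\Theta=\prod_l\big(|z-l|^2+(|w|^2-1)^2\big).
$$

Each plane will carry one unknown $a_i$, and each circle $\{l\}\times\{|w|=1\}$ will impose one equation.

Let $D_l$ be open discs of radius below $1/2$ around the points $l$, and put $\Omega=B'\setminus\bigcup_lD_l$. Consider a zero-free map on $\partial D_l\times W$ whose first component is positive on $\partial D_l\times\partial W$. It extends to $\overline{D_l}\times\partial W$ with positive first component. We denote the Hopf invariant of the resulting map on the 3-sphere $\partial(D_l\times W)$ by $\operatorname{Hopf}_l$. It vanishes exactly when this map extends without zeros to $\overline{D_l}\times W$.

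**Lemma 6.** *Every zero-free map $H'$ on $\Omega\times W$ that is sufficiently $C^1$-close to $H$ there determines a vector $a\in\mathbb Z^m$ with $\operatorname{Hopf}_l(H')=\pm2p_l(a)$ for all $l$.*

**Proof.** Fix $i\ge1$. For $z\in\Omega$, use the rotated coordinates

$$
\zeta=\zeta_1+\mathrm i\zeta_2=\frac{V_i}{|V_i|}(w-w_i),\qquad\phi_1=H_1',\qquad\phi_2+\mathrm i\phi_3=\frac{\bar U_i}{|U_i|}H_2'.
$$

For $H'=H$ we have $\phi_2=E_i(w_i)\Delta^{2\nu}\zeta_1+O(|\zeta|^2)$. On a small square $|\zeta_1|,|\zeta_2|\le\rho$, therefore, $\partial\phi_2/\partial\zeta_1>0$, the function $\phi_2$ has opposite signs on the sides $\zeta_1=\pm\rho$, and $\phi_1>0$ on the boundary. These properties persist for $C^1$-close $H'$. So does the positivity of $H_1'$ outside these squares and the disc $|w-w_0|<\rho_0$.

The set $\phi_2=0$ is a graph over $\zeta_2$. Along it, $\omega=\phi_1+\mathrm i\phi_3$ is a path in $\mathbb C\setminus\{0\}$ with both ends in the right half-plane. Let $-a_i$ be its number of turns. This number does not depend on $z$, because $\Omega$ is connected.

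We deform $\phi$ in four steps.

1. Reparametrize the horizontal segments so that the graph becomes the axis $\zeta_1=0$.
2. Interpolate $\phi_2$ linearly to $\zeta_1$.
3. Interpolate $\phi_1+\mathrm i\phi_3$ linearly to $(1-|\zeta_1|/\rho)\,\omega(\zeta_2)+|\zeta_1|/\rho$.
4. Interpolate the continuous logarithm of $\omega$ that starts at its principal value linearly to $-\mathrm i\pi a_i(1+\zeta_2/\rho)$.

Each step is continuous in $z$, creates no zero, and keeps $\phi_1>0$ on the boundary. The resulting map does not depend on $z$. Counting the preimages of the negative $\phi_1$-axis shows that it has degree $a_i$. It is therefore homotopic to $(|\zeta|^2-\rho^2/4,\ \zeta^{[a_i]})$, where $\zeta^{[a]}$ means $\zeta^a$ for $a\ge0$ and $\bar\zeta^{|a|}$ otherwise.

Now undo the rotations, and let $\vartheta$ be the angle on $\partial D_l$. On the solid torus around $\partial D_l\times\{w_i\}$, the map is homotopic to

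$$
\big(|w-w_i|^2-\rho^2/4,\ \ e^{\mathrm ib\vartheta}(w-w_i)^{[a_i]}\big),\qquad b=2(\alpha_{li}+\gamma_{li}a_i).
$$

This map has Hopf invariant $\pm a_ib$, with a sign that depends only on orientations (Hopf 1935). By (5), the same description holds around $w_0$, with degree one and $b=2\alpha_{l0}$.

The Hopf invariant is the linking number of the preimages of two directions near the negative first axis. These preimages lie in the solid tori. Curves in different tori have linking number zero, because the cores bound the disjoint discs $D_l\times\{w_i\}$. The contributions therefore add up to $\pm2p_l(a)$. □

### 6.2. Proof of Impossibility

**Proof of Proposition 3.** (a) Suppose that $F$ is zero-free on $B$ and sufficiently $C^1$-close to $h$. Lemma 6 applies to $F/\Theta^s$ on $\Omega\times W$. The first component of $F$ is positive on $B'\times\partial W$, and $F$ is zero-free on $\overline{D_l}\times W$. Hence all Hopf invariants vanish, and (4) has an integer solution.

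(b) Let $a$ solve (4). Since $s>r$, the function $\Theta_\epsilon=\beta_*(\Theta/\epsilon)\Theta^s$ tends to $\Theta^s$ in $C^r$ as $\epsilon\to0$. Fix $\epsilon$. Choose a thin closed annular sector $W'$ that contains all $w_i$ in its interior. Then choose the discs $D_l$ so small that $\overline{D_l}\times W'\subset\{\Theta<\epsilon\}$ and $H_1>0$ on $\overline{D_l}\times(W\setminus\operatorname{int}W')$.

For $i\ge1$, let $H^{(i)}=(0,E_iU_i\operatorname{Re}(V_i\cdot(w-w_i)))$. The difference $H-H^{(i)}$ vanishes to order $2s$ on the plane $w=w_i$. Choose a smooth function $\omega_i:\mathbb C\to\mathbb C$ that equals one for $|\zeta|\ge1/2$, has no zero on the imaginary axis, and makes $-a_i$ turns along it. Let $\sigma(z)\ge0$ be a cutoff that equals one on $\Omega$ and vanishes near the points $l$.

With $\beta=\beta_*(|w-w_i|/\delta)$, replace $H$ on the set $|w-w_i|\le2\delta$ by

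$$
H'=H^{(i)}+\beta\,(H-H^{(i)})+\eta\,\sigma(1-\beta)\Big(\operatorname{Re}\omega_i(\zeta/\delta),\ \mathrm i\frac{U_i}{|U_i|}\operatorname{Im}\omega_i(\zeta/\delta)\Big).
$$

If first $\delta$ and then $\eta>0$ are small, $H'$ is smooth and arbitrarily $C^r$-close to $H$.

For $\delta<|w-w_i|\le2\delta$, its first component is positive. For $|w-w_i|\le\delta$ and $z\in\Omega$, we have $\phi_2=E_i\Delta^{2\nu}\zeta_1$ and $\phi_1+\mathrm i\phi_3=\eta\,\omega_i(\zeta/\delta)$. Hence all zeros of $H'$ lie in the interiors of the sets $D_l\times W'$, and the vector determined in Lemma 6 is $a$.

All Hopf invariants therefore vanish. They do not change if $W$ is replaced by the topological disc $W'$, because the first component is positive in between. We can thus redefine $H'$ inside the sets $D_l\times W'$ without zeros. After smoothing, we obtain a smooth zero-free map $H''$ on $B$ that agrees with $H'$ where $\Theta\ge\epsilon$.

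For $t>0$, the map $(\Theta_\epsilon+t)H''=\Theta_\epsilon H'+tH''$ is zero-free. It can be made arbitrarily $C^r$-close to $h$. □

**Theorem 3** (Impossibility). *Let $n>q\ge3$ and $r\ge1$. For every valid procedure of order $r$, there is a 1-stable problem, with a computable oracle, on which the procedure never outputs a finite bound. The problem can be chosen with $f=0$, without inequalities, and with a rational polynomial map $h$ that satisfies $d\le3$ everywhere.*

**Proof.** Take $h$ from Proposition 3 and $f=0$, and enlarge the dimensions as in Remark 1. Interval arithmetic provides a computable oracle.

If (4) has no integer solution, the problem is 1-stable with $v^*=0$. Otherwise $v_r=+\infty$, and by Proposition 1 no finite bound is output. A procedure that gave a finite bound in all cases of the first kind would enumerate the unsolvable systems (4), which is impossible. □

Every 1-stable problem is 2-stable. Theorems 2 and 3 therefore give the exact threshold.

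**Corollary 2.** *Let $n>q$ and $0\le d_0\le q$. Consider the smooth 2-stable problems with rank defect at most $d_0$ at all globally minimal points. A valid second-order procedure that converges to $v^*$ on all of them exists if and only if $d_0\le2$.*

## 7. Conclusion

For smooth problems given by enclosures up to order two, LICQ can be replaced by two conditions. The first is stability of the minimal value, which every valid procedure needs. The second is a rank defect of at most two at the minimal points, and this number cannot be raised when $n>q\ge3$. Under these conditions, integer linear systems verify everything that the enclosures can support.

Three questions are not settled here. For orders $r\ge3$, our results leave open the case of flat zeros of defect two. For square systems, they leave open rank defects of three and more. Finally, Algorithm 2 finds its sets and slices by enumeration. A practical version would select them from the branch-and-bound tree and call the test only where cheaper methods have failed.
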